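# Zeno Replanning in Two-Population Linear–Quadratic Mean Field Games: Accumulation Speed and Stability at Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations take turns recomputing their remaining open-loop plans in a linear–quadratic mean field game, at times that accumulate at some $\bar t$ before the horizon. Jin, Yao, and Zhang proved convergence to the restarted equilibrium when the limiting response cycle has spectral radius below one, and asked what happens at radius one. For constant coefficients and well-posed responses, we show that the answer depends on the distances $\varepsilon_k$ from the revision times to $\bar t$. Call a schedule stable if replanning converges from every state and plan, at every starting cycle. If the eigenvalues of modulus one are simple and different from $1$, the radius at time $\bar t-\varepsilon$ is $1-\theta\varepsilon^\mu+O(\varepsilon^{\mu+1})$ with $\theta\ne0$, and the schedule is stable if and only if $\theta>0$ and $\sum_k\varepsilon_k^\mu=\infty$. With no condition on the eigenvalues, we decide stability when the radius differs from one, when $\sum_k\varepsilon_k<\infty$, and when the gaps between revisions are small compared with a model-dependent power of $\varepsilon_k$. An example with a repeated eigenvalue shows that spectra alone cannot decide stability at the remaining speeds.

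**Key words.** linear–quadratic mean field games, asynchronous replanning, Zeno accumulation, critical stability, slowly varying systems

**MSC codes.** 91A16, 49N10, 93D20, 39A30

## 1. Introduction

Two populations play a linear–quadratic (LQ) mean field game on $[0,T]$ with constant coefficients and deterministic open-loop plans. During execution they take turns revising these plans. The reviser starts from the aggregate state reached so far and responds to the plan that its opponent currently holds. This process was introduced by Jin, Yao, and Zhang [7]. We assume throughout that each response problem is uniquely solvable. The response of population $m$ at time $\tau$, to a state $x$ and an opponent plan $v$, is then
$$
\mathfrak R_m(\tau,x,v)=K_m^\tau x+\mathcal J_m^\tau v+h_m^\tau .
$$
If $p$ moves first and $q$ second, a round of responses at a fixed time has linear part $Q_\tau=\mathcal J_q^\tau\mathcal J_p^\tau$. Let $r(\tau)$ be its spectral radius.

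Suppose that $p$ revises at $s_k$ and $q$ at $t_k$, where $s_k<t_k<s_{k+1}\uparrow\bar t<T$. The main theorem of [7, Theorem 4.6] assumes $r(\bar t)<1$ and well-posed continuation games. It gives bounded execution, a state limit $X_{\bar t-}$, and convergence of the plans to the equilibrium restarted from that limit. That paper also gives a divergent example with $r(\bar t)=4$, and it ends by asking which conditions give convergence when $r(\bar t)=1$.

We show that no condition on $Q_{\bar t}$ alone can do so. The outcome depends on the schedule, through
$$
\varepsilon_k=\bar t-t_k,\qquad \Delta_k=t_{k+1}-t_k .
$$
We call a schedule *stable* if the three conclusions above hold from every state and plan, at every starting cycle.

**An exact criterion at radius one.** Suppose that $r(\bar t)=1$ and that the eigenvalues of $Q_{\bar t}$ on the unit circle are algebraically simple. Suppose also that none of them equals $1$, which is automatic under the assumptions of [7]. Then
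$$
r(\bar t-\varepsilon)=1-\theta\varepsilon^\mu+O(\varepsilon^{\mu+1})
$$
for some $\theta\neq0$ and integer $\mu\ge1$. Theorem 4.4 proves, for every schedule,
$$
\text{the schedule is stable}\iff \theta>0\ \text{ and }\ \sum_k\varepsilon_k^{\mu}=\infty .
$$
It also gives the exact worst-case order of the distance to the restarted equilibrium.

**Arbitrary spectra.** Theorem 4.3 allows repeated eigenvalues and Jordan blocks. No schedule is stable if $r(\bar t)>1$, and no schedule with $\sum\varepsilon_k<\infty$ is stable if $r(\bar t)=1$. Thus $r(\bar t)<1$ is necessary and sufficient for all schedules to be stable. At radius one there is also an integer $\omega$, determined by the model and $\bar t$, such that a schedule with $\Delta_k=o(\varepsilon_k^{\omega+1})$ is stable exactly when $r<1$ just before $\bar t$. We do not classify the intermediate speeds for general spectra. Example 5.3 shows that the eigenvalues of the operators $Q_\tau$ cannot do this.

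**Singular games and physical execution.** We do not assume that the restarted game is well posed. If $1$ is simple and is the only eigenvalue of modulus at least one, Theorem 4.4 again gives an exact criterion. A stable schedule then drives the state to a point from which the singular game has an equilibrium. When the game at $\bar t$ is nonsingular and the leading eigenvalues are simple, Theorem 4.5 gives conditions for bounded and for integrable execution at any positive radius. They are necessary under a nonvanishing condition on a leading eigenfunction.

**Method.** The proof in [7] absorbs the moving state and the moving domain into a contraction margin. At radius one there is no margin. We study instead the differences between consecutive plans. They satisfy a closed homogeneous recursion in which the state does not appear. After a rescaling of time, its coefficients are values of a holomorphic operator family, up to errors $O(\Delta_k)$. These errors are summable for every schedule.

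**Related work.** Mean field games originate in [6, 9]; see [2] for several populations. The model, the persistence of responses, and the identification of mutual responses with equilibria come from [7]. Best-response iteration in a fixed game is classical [11]. Fictitious play [4] and the contraction conditions of Aydın and Başar [1] also concern a fixed game. Salizzoni, Hall, Nortmann, and Kamgarpour [13] give spectral conditions for receding-horizon LQ games, in which a full equilibrium is computed at each step.

We analyze the recursion with established techniques. Lemma 4.2 is a version of the Levinson–Benzaid–Lutz argument [10, 3]. Lyapunov functions built from frozen coefficients are used in [5] for stability and in [14] for instability. Exterior powers are a standard device for Lyapunov exponents [12]. Our contribution is the exact reduction of replanning to such a recursion, and the criteria that follow from it.

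**Organization.** Section 2 sets up the model. Section 3 derives the recursion for increments. Section 4 proves the stability results, and Section 5 gives examples. The appendices prove two supporting statements.

## 2. Model and continuation responses

### 2.1. The two-population game

A representative agent of population $m\in\{1,2\}$ has a state in $\mathbb R^d$ and a deterministic square-integrable control with values in $\mathbb R^{d_0}$. Its dynamics and cost are
$$
dx=(A_mx+B_mu+C_mX+F_m\bar u_m)\,dt+\Sigma_m\,d\mathsf W^m,
$$
$$
\tfrac12\,\mathbb E\Big[\int_0^T\big(u^\top R_mu+L_m(x,X)\big)dt+G_m(x_T,X_T)\Big].
$$
Here $X=(z_1,z_2)$ is the pair of population means, $\bar u_m$ is the mean control, and $R_m\succ0$. The costs $L_m,G_m$ are sums of nonnegative quadratic forms in expressions $x-\Gamma z_j-\eta$. All coefficients are constant. The means satisfy
$$
\dot X=\mathsf AX+\mathsf B_1u_1+\mathsf B_2u_2, \tag{2.1}
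$$
where $\mathsf B_m$ equals $B_m+F_m$ in block $m$ and zero in the other block. Write
$$
\tfrac12\nabla_xL_m(z_m,X)=\mathsf Q_mX+\nu_m,\qquad \tfrac12\nabla_xG_m(z_m,X)=\bar{\mathsf Q}_mX+\bar\nu_m .
$$

Let $n=3-m$ and $\mathbb L(\tau)=L^2([\tau,T];\mathbb R^{d_0})$. Individual optimality and consistency within population $m$, against a frozen plan $v\in\mathbb L(\tau)$, give the system [7, Appendix B]
$$
\begin{aligned}
\dot X&=\mathsf AX+\mathsf B_mu+\mathsf B_nv, & X_\tau&=x,\qquad u=-R_m^{-1}B_m^\top y,\\
-\dot y&=A_m^\top y+\mathsf Q_mX+\nu_m, & y_T&=\bar{\mathsf Q}_mX_T+\bar\nu_m .
\end{aligned} \tag{2.2}
$$

**Assumption 2.1 (Well-posed responses).** For both populations, every $\tau\in[t_0,T)$, and all $(x,v)$, system (2.2) has a unique solution.

This is the local no-conjugate condition of [7], and it is in force throughout. The response $\mathfrak R_m(\tau,x,v)$ is the control $u$ in (2.2). Plans are restricted to shorter intervals without change of notation. Restricting a solution of (2.2) and using uniqueness gives the persistence identity [7, Corollary 4.2]
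$$
u|_{[s,T]}=\mathfrak R_m(s,X_s,v),\qquad \tau\le s<T. \tag{2.3}
$$

A *continuation equilibrium* at $(\tau,x)$ is a pair of plans, each of which is the response to the other. The two state paths in (2.2) then solve the same initial value problem. Such a pair is therefore exactly a mean field equilibrium on $[\tau,T]$ started from $x$.

If $1\notin\sigma(Q_\tau)$, there is exactly one such pair, denoted $\mathcal E_\tau(x)$. The global no-conjugate condition of [7] implies $1\notin\sigma(Q_\tau)$ for all $\tau$, by [7, Proposition 4.3] and compactness of $Q_\tau$. We do not impose that condition.

### 2.2. Schedules and stability

A *schedule* is a sequence $t_0\le s_1<t_1<s_2<\cdots\uparrow\bar t<T$. A *run* starts at a cycle $K\ge1$ from a *datum* $(X_{s_K},u_q^{K-1})\in\mathbb R^{2d}\times\mathbb L(s_K)$ and follows
$$
u_p^k=\mathfrak R_p(s_k,X_{s_k},u_q^{k-1}),\qquad u_q^k=\mathfrak R_q(t_k,X_{t_k},u_p^k),\qquad k\ge K. \tag{2.4}
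$$
The state solves (2.1) with the most recent plans. Every process covered by [7, Theorem 4.6] is a run along its genuine revision times.

**Definition 2.2.** A run *converges* if:

- its executed controls are bounded near $\bar t$;
- the limit $x_*=X_{\bar t-}$ exists;
- its plans, extended by zero, converge in $L^2(t_0,T)$ to the zero extension of a continuation equilibrium at $(\bar t,x_*)$.

A schedule is *stable* if every run converges. It is *unstable* if, for every sufficiently large $K$, some run starting at cycle $K$ has zero-extended plans with no limit in $L^2$.

Plans depend affinely on the datum. In the unstable case, the data with convergent plans therefore lie in a proper affine subspace. Our data are arbitrary, whereas [7] generates initial plans from beliefs about the initial state. Example 5.1 shows that our threshold also appears for such plans.

### 2.3. Responses on a fixed interval

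Let $\mathcal X=H^1(0,1;\mathbb C^{d_0})$, with norm $\|\cdot\|$. Write $\|\cdot\|_2$ for the norm of $L^2=L^2(0,1;\mathbb C^{d_0})$. For a plan $v$ defined at least on $[\tau,T]$, put
$$
(\mathcal S_\tau v)(s)=v(\tau+(T-\tau)s),\qquad 0\le s\le1 .
$$
The letters $c,C$ denote positive constants independent of $k$.

**Proposition 2.3 (Holomorphic responses).** There is a connected open set $\Omega\supset[t_0,T]$ in $\mathbb C$, symmetric about the real axis, with holomorphic maps
$$
\mathbf K_m:\Omega\to\mathcal L(\mathbb C^{2d},\mathcal X),\qquad \mathbf J_m:\Omega\to\mathcal L(L^2,\mathcal X),\qquad \mathbf h_m:\Omega\to\mathcal X,
$$
such that $\mathbf J_m(T)=0$ and, for $t_0\le\tau<T$,
$$
\mathcal S_\tau\mathfrak R_m(\tau,x,v)=\mathbf K_m(\tau)x+\mathbf J_m(\tau)\mathcal S_\tau v+\mathbf h_m(\tau). \tag{2.5}
$$
Moreover, for $t_0\le a\le b\le\bar t$ and $v\in H^1(a,T)$,
$$
\|\mathcal S_bv-\mathcal S_av\|_2\le C(b-a)\|\mathcal S_av\| . \tag{2.6}
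$$

The proof is in Appendix A. Set $\mathbf Q=\mathbf J_q\mathbf J_p$. Since $\mathcal X$ embeds compactly in $L^2$, this is a holomorphic family of compact operators on $\mathcal X$. Generalized eigenvectors for nonzero eigenvalues lie in the range of an operator. Hence $\mathbf Q(\tau)$ and $Q_\tau$ have the same nonzero eigenvalues, with the same multiplicities.

## 3. Revision increments

For a run starting at cycle $K$, define for $k\ge K$
$$
\delta_q^k=u_q^k-u_q^{k-1}\in\mathbb L(t_k),\qquad \delta_p^{k+1}=u_p^{k+1}-u_p^k\in\mathbb L(s_{k+1}),\qquad w_k=\mathcal S_{t_k}\delta_q^k .
$$

### 3.1. A closed linear recursion

**Proposition 3.1 (Elimination of the state).** There are real operators $\mathbf T_k$, depending only on the model and the schedule, such that every run satisfies
$$
w_{k+1}=\mathbf T_kw_k,\qquad k\ge K. \tag{3.1}
$$
With $C$ depending only on the model and $\bar t$,
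$$
\|\mathbf T_k\|_{L^2\to\mathcal X}\le C,\qquad \|\mathbf T_k-\mathbf Q(t_k)\|_{\mathcal X\to\mathcal X}\le C\Delta_k,\qquad \|\delta_p^{k+1}\|_\infty\le C\|w_k\|_2 . \tag{3.2}
$$

*Proof.* Let $\tilde X$ be the path forecast by $p$ at $s_k$, generated by $(u_p^k,u_q^{k-1})$. It agrees with $X$ until $t_k$. On $[t_k,s_{k+1}]$, the difference $X-\tilde X$ is driven by $\mathsf B_q\delta_q^k$. By (2.3),
$$
u_p^k=\mathfrak R_p(s_{k+1},\tilde X_{s_{k+1}},u_q^{k-1})\quad\text{on }[s_{k+1},T].
$$
Subtracting this from the definition of $u_p^{k+1}$ gives
$$
\delta_p^{k+1}=\mathcal J_p^{s_{k+1}}\delta_q^k+K_p^{s_{k+1}}\int_{t_k}^{s_{k+1}}e^{\mathsf A(s_{k+1}-t)}\mathsf B_q\delta_q^k(t)\,dt .
$$
The same argument, with the forecast made by $q$ at $t_k$, expresses $\delta_q^{k+1}$ through $\delta_p^{k+1}$. For $a<b\le\bar t$ define
$$
\mathbf J_m(b,a)g=\mathbf J_m(b)\mathcal S_b\mathcal S_a^{-1}g+\mathbf K_m(b)\int_a^be^{\mathsf A(b-t)}\mathsf B_n(\mathcal S_a^{-1}g)(t)\,dt .
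$$
Then (3.1) holds with $\mathbf T_k=\mathbf J_q(t_{k+1},s_{k+1})\,\mathbf J_p(s_{k+1},t_k)$.

The operators $\mathbf J_m(b,a):L^2\to\mathcal X$ are uniformly bounded, which gives the first and third estimates. By (2.6) and $\|g\|_\infty\le C\|g\|$,
$$
\|\mathbf J_m(b,a)-\mathbf J_m(b)\|_{\mathcal X\to\mathcal X}\le C(b-a).
$$
The second estimate follows because $\mathbf J_m$ is Lipschitz on $[t_0,T]$. ∎

To prove instability, we need every real solution of (3.1) to come from a run.

**Lemma 3.2 (Every increment occurs).** For every $K$ and every $\delta\in\mathbb L(t_K)$, some run starting at cycle $K$ has $\delta_q^K=\delta$.

*Proof.* Put $\xi(t)=\int_{t_K}^te^{\mathsf A(t-s)}\mathsf B_q\delta(s)\,ds$. With $u_m=-R_m^{-1}B_m^\top y_m$, solve the linear system
$$
\begin{aligned}
\dot Z&=\mathsf AZ+\mathsf B_pu_p+\mathsf B_q(u_q-\delta),&Z_T&=0,\\
-\dot y_p&=A_p^\top y_p+\mathsf Q_pZ+\nu_p,&y_p(T)&=\bar\nu_p,\\
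-\dot y_q&=A_q^\top y_q+\mathsf Q_q(Z+\xi)+\nu_q,&y_q(T)&=\bar{\mathsf Q}_q\xi(T)+\bar\nu_q
\end{aligned}
$$
backward on $[t_K,T]$. Let $v=u_q-\delta$ there, and let $v=0$ on $[s_K,t_K)$. Continue $(Z,y_p)$ back to $s_K$ with opponent input $v$, and take the datum $(Z_{s_K},v)$.

The pair $(Z,y_p)$ solves (2.2) for $p$ at $s_K$. Hence $u_p^K=u_p$ and $X_{t_K}=Z_{t_K}$. The pair $(Z+\xi,y_q)$ solves (2.2) for $q$ at $t_K$. Hence $u_q^K=u_q=v+\delta$. ∎

### 3.2. From increments to plans

**Proposition 3.3 (Increments decide convergence).** The following hold for every run.

(a) If the zero-extended plans converge in $L^2$, then $\|w_k\|\to0$.

(b) If $\sum_{k>K}\|w_k\|<\infty$, the run converges.

(c) Suppose $1\notin\sigma(Q_{\bar t})$. For large $k$,
$$
\mathcal S_{t_k}\big(u_q^k-\mathcal E_{t_k,q}(X_{t_k})\big)=(\mathbf Q(t_k)-I)^{-1}\mathbf Q(t_k)w_k . \tag{3.3}
$$
If $\sum_{k>K}\Delta_k\|w_k\|<\infty$, then $X_{\bar t-}$ exists, and the executed controls are at most $C(1+\|w_k\|)$ on $[t_k,t_{k+1})$ for large $k$. If $\|w_k\|\to0$, the run converges.

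*Proof.* For (a), convergence of the plans gives $\|w_k\|_2\to0$, and $\|w_{k+1}\|\le C\|w_k\|_2$.

*Step 1: identification of limits.* Suppose that $x_*=X_{\bar t-}$ exists, that the plans $u_q^k$ are bounded in $L^2$, and that $\mathcal S_{\bar t}u_q^k\to g_q$ in $L^2$. We claim that the run converges.

By (2.4) and (2.5), the rescaled plans of both populations are bounded in $\mathcal X$, and hence uniformly bounded. By (2.6), moving the rescaling time within $[t_k,\bar t]$ for $u_q^k$, or within $[s_k,\bar t]$ for $u_p^k$, does not affect $L^2$ limits. Passing to the limit in (2.5), first for $p$ and then for $q$, gives $\mathcal S_{\bar t}u_p^k\to g_p$, where
$$
g_m=\mathbf K_m(\bar t)x_*+\mathbf J_m(\bar t)g_n+\mathbf h_m(\bar t),\qquad m=p,q .
$$
So the limits form a continuation equilibrium. The parts of the plans before $\bar t$ are bounded and live on shrinking intervals, so they vanish in $L^2$. This proves the claim.

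*Step 2: proof of (b).* By (3.2), the increments of both populations after the first cycle are summable in the supremum norm. The plans are therefore uniformly bounded and converge uniformly on $[\bar t,T]$. Bounded controls give a state limit, and Step 1 applies.

*Step 3: proof of (c).* Put $\tau=t_k$ and $a_m=K_m^\tau X_\tau+h_m^\tau$. By (2.3) and (2.4), on $[\tau,T]$,
$$
u_p^k=a_p+\mathcal J_p^\tau(u_q^k-\delta_q^k),\qquad u_q^k=a_q+\mathcal J_q^\tau u_p^k . \tag{3.4}
$$
For large $k$, the operator $I-\mathbf Q(t_k)$ has a uniformly bounded inverse, and
$$
\mathcal E_{\tau,q}(X_\tau)=(I-Q_\tau)^{-1}(a_q+\mathcal J_q^\tau a_p).
$$
Eliminating $u_p^k$ from (3.4) gives (3.3).

The plans executed on $[t_k,t_{k+1})$ are $u_q^k$, $u_p^k$, and $u_p^k+\delta_p^{k+1}$. By (3.2)–(3.4), they are bounded there by $C(1+|X_{t_k}|+\|w_k\|)$. Therefore
$$
1+|X_{t_{k+1}}|\le(1+C\Delta_k)(1+|X_{t_k}|)+C\Delta_k\|w_k\| .
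$$
If $\sum\Delta_k\|w_k\|<\infty$, the sequence $X_{t_k}$ is bounded. This gives the stated bound on the executed controls. They are then integrable, so $X_{\bar t-}$ exists by variation of constants.

If $\|w_k\|\to0$, the sum is finite because $\sum\Delta_k<\infty$. Then (3.3) shows that $\mathcal S_{t_k}u_q^k$ converges in $\mathcal X$. Apply (2.6) and Step 1. ∎

Write $\Phi_{k,K}=\mathbf T_{k-1}\cdots\mathbf T_K$. The real and imaginary parts of a complex solution of (3.1) are real solutions. Lemma 3.2 and part (a) thus give the following.

**Corollary 3.4 (Instability test).** If, for every large $K$, some $g\in\mathcal X$ has $\Phi_{k,K}g\not\to0$, then the schedule is unstable.

## 4. Stability at a pre-terminal accumulation

### 4.1. Two spectral lemmas

We use the analytic Fredholm theorem in Banach spaces [15]. Let $\mathcal M(z)$ be a holomorphic family of compact operators on a connected open set. If $I-\mathcal M(z)$ is invertible at one point, then it is invertible outside a discrete set and its inverse is meromorphic.

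**Lemma 4.1 (Critical times are isolated).** There is a meromorphic function $W:\Omega\to\mathcal L(\mathcal X)$ such that, for all but finitely many $\tau\in[t_0,T]$,
$$
W(\tau)=W(\tau)^*,\qquad W(\tau)-\mathbf Q(\tau)^*W(\tau)\mathbf Q(\tau)=I . \tag{4.1}
$$
If $r(\bar t)=1$, then $W$ has a pole at $\bar t$, of some order $\omega\ge1$. In that case either $r<1$ throughout some interval $(\bar t-\eta,\bar t)$, or $r>1$ throughout such an interval.

*Proof.* Define $\mathcal M(z)Y=\mathbf Q(\bar z)^*Y\mathbf Q(z)$ on the Banach space $\mathcal L(\mathcal X)$. This family is holomorphic. It is compact, because finite-rank approximations of the two outer factors give finite-rank approximations of $\mathcal M(z)$. Also $\mathcal M(T)=0$. Hence $W(z)=(I-\mathcal M(z))^{-1}I$ is meromorphic. At real points of invertibility, $W^*$ solves the same equation as $W$, which proves (4.1).

If $\mathbf Q(\tau)\phi=\lambda\phi$, then (4.1) gives
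$$
(1-|\lambda|^2)\langle W(\tau)\phi,\phi\rangle=\|\phi\|^2 . \tag{4.2}
$$
Thus $r(\tau)\ne1$ wherever (4.1) holds. If $W$ had no pole at $\bar t$, then (4.1) would hold there by continuity, contradicting $r(\bar t)=1$. The last assertion follows because the spectral radius is continuous on compact operators. ∎

In these two cases we say that the radius reaches one *from below* or *from above*.

Let $\mathbf A$ be a holomorphic family of compact operators on a Hilbert space, and suppose $\mathbf A(\bar t)$ has spectral radius $\rho>0$. Let $\ell$ be the total algebraic multiplicity of its eigenvalues of modulus $\rho$. We call $\mathbf A$ *regular at $\bar t$* if it has holomorphic eigenpairs $(\lambda_a,\phi_a)$, $a=1,\dots,\ell$, near $\bar t$, with $|\lambda_a(\bar t)|=\rho$ and with $\phi_1(\bar t),\dots,\phi_\ell(\bar t)$ linearly independent. This holds whenever those eigenvalues are algebraically simple [8, Section VII.1.3].

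**Lemma 4.2 (Products along a schedule).** Let $\mathbf A$ be regular at $\bar t$, and let $\|\mathbf A_k-\mathbf A(t_k)\|\le C\Delta_k$. The branches can be numbered so that $|\lambda_1(\tau)|$ is the spectral radius of $\mathbf A(\tau)$ for all $\tau\le\bar t$ near $\bar t$. Put
$$
\phi_*=\phi_1(\bar t),\qquad \pi_{k,K}=\prod_{i=K}^{k-1}\lambda_1(t_i).
$$
For all large $K$ and all $k\ge K$,
$$
\|\mathbf A_{k-1}\cdots\mathbf A_K\|\le C|\pi_{k,K}|,\qquad
\big\|\pi_{k,K}^{-1}\mathbf A_{k-1}\cdots\mathbf A_K\phi_*-\phi_*\big\|\le C\varepsilon_K, \tag{4.3}
$$
with $C$ independent of $k$ and $K$.

The proof is in Appendix B.

### 4.2. Arbitrary spectra

**Theorem 4.3 (Fast and slow accumulation).** Under Assumption 2.1, the following hold.

(i) If $r(\bar t)<1$, every schedule is stable. The plans converge uniformly on $[\bar t,T]$ at rate $O(\rho^k)$ for every $\rho\in(r(\bar t),1)$.

(ii) If $r(\bar t)>1$, every schedule is unstable.

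(iii) If $r(\bar t)=1$ and $\sum_k\varepsilon_k<\infty$, the schedule is unstable.

(iv) Suppose $r(\bar t)=1$ and $\Delta_k=o(\varepsilon_k^{\omega+1})$, with $\omega$ as in Lemma 4.1. The schedule is stable if the radius reaches one from below, and unstable if it reaches one from above.

In particular, all schedules accumulating at $\bar t$ are stable if and only if $r(\bar t)<1$.

*Proof.* *Step 1: part (i).* As in [7], choose an equivalent norm in which $\|\mathbf Q(\bar t)\|<\rho$. By (3.2), $\|\mathbf T_k\|\le\rho$ in this norm for large $k$. Thus $\|w_k\|=O(\rho^k)$. Apply Proposition 3.3(b), and sum the increments to obtain the rate.

*Step 2: parts (ii) and (iii).* Let $\rho=r(\bar t)\ge1$. Let $P$ be the spectral projection of $\mathbf Q(\bar t)$ for its eigenvalues of modulus $\rho$, and let $g_1,\dots,g_\ell$ be a basis of its range. The rest of the spectrum has radius $\rho_0<\rho$.

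Consider $\mathbf A=\wedge^\ell\mathbf Q$, the restriction of $\mathbf Q^{\otimes\ell}$ to antisymmetric tensors. On that space $P^{\otimes\ell}$ commutes with $\mathbf A(\bar t)$, and its range is the line through $g_1\wedge\dots\wedge g_\ell$. The eigenvalue on this line has modulus $\rho^\ell$.

The projection $I-P^{\otimes\ell}$ is a sum of tensor products that each contain a factor $I-P$. On its range, the spectral radius is therefore at most $\rho^{\ell-1}\rho_0$. So $\mathbf A(\bar t)$ has a simple dominant eigenvalue, and $\mathbf A$ is regular.

By (3.2), Lemma 4.2 applies with $\mathbf A_k=\wedge^\ell\mathbf T_k$. Its eigenvalue branch is Lipschitz. Hence, for large $K$,
$$
\prod_{a=1}^\ell\|\Phi_{k,K}g_a\|\ \ge\ \|\Phi_{k,K}g_1\wedge\dots\wedge\Phi_{k,K}g_\ell\|\ \ge\ c\prod_{i=K}^{k-1}\rho^\ell(1-C\varepsilon_i).
$$
In both (ii) and (iii), the right side stays away from zero. Corollary 3.4 applies.

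*Step 3: a Lyapunov inequality for (iv).* Put $W_k=W(t_k)$. The hypothesis on the gaps gives
$$
(\varepsilon_k/\varepsilon_{k+1})^\omega=1+o(\varepsilon_k^\omega). \tag{4.4}
$$
Since the pole has order $\omega$,
$$
\|W_k\|\le C\varepsilon_k^{-\omega},\qquad \|W_{k+1}-W_k\|\le C\Delta_k\varepsilon_{k+1}^{-\omega-1}=o(1).
$$
Together with (3.2) and (4.1), this gives $\mathbf T_k^*W_{k+1}\mathbf T_k-W_k=-I+o(1)$ in operator norm. For a solution of (3.1), set $V_k=\langle W_kw_k,w_k\rangle$. For all $k$ beyond an index independent of the solution,
$$
V_{k+1}\le V_k-\tfrac12\|w_k\|^2\le V_k-c\,\varepsilon_k^\omega|V_k| . \tag{4.5}
$$

*Step 4: approach from below.* For large $k$, $W_k=\sum_{j\ge0}(\mathbf Q(t_k)^*)^j\mathbf Q(t_k)^j\succeq I$. Put $Y_k=\varepsilon_k^{-\omega}V_k^{1/2}$. By (4.4) and (4.5), for large $k$,
$$
Y_{k+1}\le\big(1-\tfrac c4\varepsilon_k^\omega\big)Y_k=Y_k-\tfrac c4V_k^{1/2}\le Y_k-\tfrac c4\|w_k\| .
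$$
Summation gives $\sum\|w_k\|<\infty$. Every run converges by Proposition 3.3(b).

*Step 5: approach from above.* For large $K$, let $w_K$ be an eigenvector of $\mathbf Q(t_K)$ whose eigenvalue has modulus greater than one. By (4.2), $V_K<0$. By (4.4) and (4.5), $V_k$ stays negative and $\varepsilon_k^\omega|V_k|$ is nondecreasing. Since $\|w_k\|^2\ge c\,\varepsilon_k^\omega|V_k|$, Corollary 3.4 applies. ∎

### 4.3. An exact criterion for all schedules

When $r(\bar t)>0$, fix $K_0$ such that $r(t_i)>0$ for $i\ge K_0$, and put
$$
\Pi_k=\prod_{i=K_0}^{k-1}r(t_i).
$$

**Theorem 4.4 (Convergence at the spectral boundary).** Under Assumption 2.1, suppose that $r(\bar t)=1$ and that $\mathbf Q$ is regular at $\bar t$. Regularity holds, in particular, if the eigenvalues of $Q_{\bar t}$ on the unit circle are algebraically simple. Then there are $\theta\ne0$ and an integer $\mu\ge1$ such that
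$$
r(\bar t-\varepsilon)=1-\theta\varepsilon^\mu+O(\varepsilon^{\mu+1})\qquad(\varepsilon\downarrow0). \tag{4.6}
$$

(a) Suppose $1\notin\sigma(Q_{\bar t})$. A schedule is stable if
$$
\theta>0\qquad\text{and}\qquad\sum_k\varepsilon_k^\mu=\infty, \tag{4.7}
$$
and it is unstable otherwise. In both cases every run satisfies
$$
\|u_q^k-\mathcal E_{t_k,q}(X_{t_k})\|_{L^\infty(t_k,T)}=O(\Pi_k),
$$
and for some run this error is not $o(\Pi_k)$.

(b) Suppose that $1$ is an algebraically simple eigenvalue of $Q_{\bar t}$ and is the only eigenvalue on the unit circle. A schedule is stable if $\sum_k\Pi_k<\infty$, and it is unstable otherwise.

*Proof.* Apply Lemma 4.2 to $\mathbf Q$ and $\mathbf T_k$. To the left of $\bar t$, the function $r$ agrees with $|\lambda_1|$, which is real analytic near $\bar t$. It is not constant, by Lemma 4.1. This proves (4.6).

Since $|\pi_{k,K}|=\Pi_k/\Pi_K$, every run has $\|w_k\|=O(\Pi_k)$. For large $K$, the particular solution
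$$
w_k=\Phi_{k,K}\phi_*=\pi_{k,K}\big(\phi_*+O(\varepsilon_K)\big) \tag{4.8}
$$
has $\|w_k\|\ge c\,\Pi_k$.

*Part (a).* By Proposition 3.3(c) and Corollary 3.4, the schedule is stable if $\Pi_k\to0$ and unstable otherwise. Since $\log r(t_k)=-\theta\varepsilon_k^\mu(1+o(1))$, the condition $\Pi_k\to0$ is (4.7). The error bound follows from (3.3). For the solution (4.8), with $\lambda_*=\lambda_1(\bar t)$, the right side of (3.3) equals
$$
\pi_{k,K}\Big(\frac{\lambda_*}{\lambda_*-1}\,\phi_*+O(\varepsilon_K)\Big)\quad\text{in }\mathcal X . \tag{4.9}
$$
So the two runs realizing its real and imaginary parts cannot both have error $o(\Pi_k)$.

*Part (b).* Sufficiency is Proposition 3.3(b). For the converse, note that $\mathbf Q(\tau)$ is real for real $\tau$ and has just one eigenvalue near $1$. Thus $\lambda_1(t_i)>0$ for large $i$, and $\phi_*$ can be taken real. Realize (4.8) by a run. By (2.6), for large $K$ and all $k\ge K$,
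$$
\langle\mathcal S_{\bar t}\delta_q^k,\phi_*\rangle_{L^2}\ \ge\ \pi_{k,K}\big(\|\phi_*\|_2^2-C\varepsilon_K\big)\ \ge\ \tfrac12\pi_{k,K}\|\phi_*\|_2^2 .
$$
If $\sum\Pi_k=\infty$, summation shows that $u_q^k$ is unbounded in $L^2(\bar t,T)$. ∎

The exponent in Theorem 4.3(iv) is sharp on the scale of power laws. In case (a) with $\theta>0$, the block form in Appendix B gives $\|\mathbf Q(\tau)^j\|\le Cr(\tau)^j$. With (4.2), this gives $\|W(\tau)\|\asymp(1-r(\tau))^{-1}$, so $\omega=\mu$. For $\varepsilon_k=ck^{-\alpha}$, Theorem 4.3(iv) covers $\alpha<1/\omega$, and Theorem 4.4 gives instability for every $\alpha>1/\omega$.

### 4.4. Physical execution

The state may converge even when the plans do not. The same products govern execution.

**Theorem 4.5 (Thresholds for execution).** Under Assumption 2.1, let $\mathbf Q$ be regular at $\bar t$ and let $1\notin\sigma(Q_{\bar t})$. The radius $r(\bar t)>0$ is arbitrary.

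(a) If $\sup_k\Pi_k<\infty$, every run has executed controls that are bounded near $\bar t$.

(b) If $\sum_k\Delta_k\Pi_k<\infty$, every run has integrable executed controls, and hence a state limit.

If the eigenfunction $\phi_*$ of Lemma 4.2 satisfies $\mathsf B_q\phi_*(0)\ne0$, then the converses of (a) and (b) hold. In that case all runs can have state limits only if $\Delta_k\Pi_k\to0$.

*Proof.* Parts (a) and (b) follow from $\|w_k\|=O(\Pi_k)$ and Proposition 3.3(c).

For the converses, take the two runs realizing the real and imaginary parts of (4.8), and combine them into complex-valued states and plans. Each of the three properties under discussion makes both states bounded. Functions in $\mathcal X$ are $\frac12$-Hölder continuous. Hence (3.3) and (4.9) give, for $t\in[t_k,t_{k+1})$,
$$
u_q^k(t)=\pi_{k,K}\Big(\frac{\lambda_*}{\lambda_*-1}\phi_*(0)+O(\varepsilon_K^{1/2})\Big)+O(1).
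$$
The constant in the first error term does not depend on $K$. Fix $K$ large. Then $|u_q^k|\ge c\,\Pi_k-C$ on this interval. Since $u_p$ does not enter block $q$ of (2.1), we also have
$$
|z_q(t_{k+1})-z_q(t_k)|\ge\Delta_k(c\,\Pi_k-C).
$$
These two inequalities give the three necessary conditions. ∎

In the counterexample of [7, Proposition 4.7], the leading eigenvalue is $-4$, its eigenfunction is constant, and $\varepsilon_k$ is proportional to $64^{-k}$. For $\varepsilon_k=c\beta^{-k}$ with $\beta>1$, we have $\Pi_k\asymp4^k$. Every run of that model therefore has a state limit if and only if $\beta>4$.

## 5. Examples

Take $d=d_0=1$, $T=2$, $\bar t=1$, $p=1$, and $R_m=1$, with no noise and no running state cost. For parameters $f,\kappa,\gamma$, let
$$
\dot x_1=u_1+2\kappa z_2,\qquad \dot x_2=u_2+(f-1)\bar u_2,\qquad G_1=(x_1-\gamma z_2)^2,\qquad G_2=(x_2+z_1)^2 .
$$
The adjoints are constant, so every response is a constant plan. Put
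$$
H=2-\tau,\qquad D_1=1+H,\qquad D_2=1+fH+f\kappa H^2 .
$$
From the state $(z_1,z_2)$, constant plans $(a,b)$ lead to
$$
z_1(T)=z_1+Ha+2\kappa Hz_2+f\kappa H^2b,\qquad z_2(T)=z_2+fHb .
$$
The response equations $a=\gamma z_2(T)-z_1(T)$ and $b=-z_1(T)-z_2(T)$ become
$$
\begin{aligned}
D_1a&=-z_1-(2\kappa H-\gamma)z_2-fH(\kappa H-\gamma)b,\\
D_2b&=-z_1-(1+2\kappa H)z_2-Ha .
\end{aligned} \tag{5.1}
$$
Assumption 2.1 holds if $D_2>0$ on $[0,2]$. The range of $Q_\tau$ consists of constants, and its eigenvalue on constants is
$$
\lambda(H)=\frac{fH^2(\kappa H-\gamma)}{D_1D_2}=1-\frac{1+(1+f)H+f(1+\kappa+\gamma)H^2}{D_1D_2}. \tag{5.2}
$$

**Example 5.1 (One limiting eigenvalue, three behaviors).** Let $f=1$, $\kappa\ge0$, and $\gamma=4+3\kappa$. Then $\lambda(H)<1$ for all $H\in[0,2]$, so both well-posedness conditions of [7] hold. Moreover
$$
1+\lambda(H)=\frac{(H-1)(2\kappa H^2-3H-1)}{D_1D_2},
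$$
so the limiting eigenvalue is $-1$ for every $\kappa$. Theorem 4.4(a) gives the following.

| Parameter | $r(1-\varepsilon)$ | Stable schedules |
|---|---|---|
| $0\le\kappa<2$ | $1+\frac{2-\kappa}{2+\kappa}\varepsilon+O(\varepsilon^2)$ | none |
| $\kappa=2$ | $1-\frac58\varepsilon^2+O(\varepsilon^3)$ | exactly those with $\sum\varepsilon_k^2=\infty$ |
| $\kappa>2$ | $1-\frac{\kappa-2}{\kappa+2}\varepsilon+O(\varepsilon^2)$ | exactly those with $\sum\varepsilon_k=\infty$ |

These thresholds also appear for the belief-generated plans of [7]. Let the true initial state be zero and be known to population 1. Let population 2 believe that it is $(e,0)$ with $e\ne0$. Each population starts with its equilibrium plan for its own belief. Then $u_1^0=0$ and $u_2^0\equiv b_0$. Here $b_0\ne0$, because $b=0$ in (5.1) at $H=2$ would force $e=0$.

The state before the first revision is $(\kappa b_0t^2,b_0t)$. As $s_1\uparrow1$, (5.1) gives
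$$
u_1^1\to(4+\kappa)b_0,\qquad u_2^1\to-\frac{5+4\kappa}{2+\kappa}\,b_0 .
$$
So $w_1\ne0$ when $s_1$ is close to $1$. On constants, $\mathbf T_k$ is multiplication by $\Lambda_k=\lambda(1+\varepsilon_k)+O(\Delta_k)$, which is then nonzero for every $k$. Thus $|w_k|\asymp\Pi_k$, and this run converges exactly in the cases listed in the table.

**Example 5.2 (Convergence to a singular game).** Let $(f,\kappa,\gamma)=(-3,-1,-\frac13)$. Then $D_2=1-3H+3H^2>0$ and
$$
\lambda(H)=1-\frac{(H-1)^2}{D_1D_2},\qquad r(1-\varepsilon)=1-\tfrac12\varepsilon^2+O(\varepsilon^3).
$$
At $H=1$, system (5.1) reads $2(a+b)=-z_1+\frac53z_2$ and $a+b=z_2-z_1$. A continuation equilibrium at $\bar t$ therefore exists only on the line $z_2=3z_1$.

If $\varepsilon_k=ck^{-1/2}$ for large $k$, then $\Pi_k\asymp k^{-c^2/2}$. By Theorem 4.4(b), the schedule is stable exactly when $c>\sqrt2$. In that case every run arrives on this line at time $\bar t$.

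**Example 5.3 (Spectra do not decide intermediate speeds).** Take two copies of Example 5.1 with $\kappa=6$, so that $d=d_0=2$. Replace $\gamma=22$ by the matrix $22I+\chi N$, where
$$
N=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \chi\in\{0,1\}.
$$
On constants, $Q_\tau=\lambda(H)I-\chi H^2(D_1D_2)^{-1}N$. For every $\tau$, the two models have the same eigenvalues with the same algebraic multiplicities. Both satisfy the well-posedness conditions of [7].

Let $\varepsilon_k=1/k$ for large $k$. All coefficient matrices are polynomials in $N$. By (3.2), on constants,
$$
\mathbf T_k=\Lambda_kI+\chi\Lambda_k'N,\qquad \Lambda_k=-1+\frac1{2k}+O(k^{-2}),\qquad \Lambda_k'\to-\frac1{16}.
$$
Therefore, for large $K$,
$$
\Phi_{k,K}=\Big(\prod_{i=K}^{k-1}\Lambda_i\Big)\Big(I+\chi\sum_{i=K}^{k-1}\frac{\Lambda_i'}{\Lambda_i}\,N\Big)
$$
on constants. Its norm has order $k^{-1/2}$ for $\chi=0$ and $k^{1/2}$ for $\chi=1$. By Proposition 3.3(c) and Corollary 3.4, the same schedule is stable in the first model and unstable in the second. Regularity cannot simply be dropped from Theorem 4.4.

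## 6. Conclusion

At spectral radius one, convergence of replanning depends on the response cycles just before the accumulation time and on how quickly the schedule passes through them. For simple critical eigenvalues and a well-posed restarted game, condition (4.7) is necessary and sufficient. For arbitrary spectra, Theorem 4.3 decides all fast schedules and all sufficiently slow ones.

Intermediate speeds remain unclassified in two situations: when the family is not regular, and when the eigenvalue $1$ is repeated or shares the unit circle with another eigenvalue. Example 5.3 shows that a general criterion must use more than eigenvalues. Our results concern the mean field process, and they give no finite-population estimate through the accumulation time.

## Appendix A. Proof of Proposition 2.3

Put $H=T-\tau$. After rescaling, (2.2) becomes
$$
\mathcal D(H)(X,y)=\big(H\mathsf B_n\mathcal S_\tau v,\ -H\nu_m,\ x,\ \bar\nu_m\big),
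$$
where
$$
\mathcal D(H)(X,y)=\Big(X'-H(\mathsf AX-\mathsf B_mR_m^{-1}B_m^\top y),\ \ y'+H(A_m^\top y+\mathsf Q_mX),\ \ X(0),\ \ y(1)-\bar{\mathsf Q}_mX(1)\Big).
$$
This operator maps $H^1(0,1;\mathbb C^{3d})$ to $L^2(0,1;\mathbb C^{3d})\times\mathbb C^{3d}$, and it is affine in $H$.

Direct integration shows that $\mathcal D(0)$ is an isomorphism. The difference $\mathcal D(H)-\mathcal D(0)$ is compact, so $\mathcal D(H)$ is Fredholm of index zero. For $0<H\le T-t_0$, it is injective by Assumption 2.1, applied to real and imaginary parts. It is therefore invertible, with a holomorphic inverse, on a complex neighborhood of $[0,T-t_0]$.

Applying $-R_m^{-1}B_m^\top$ to the $y$-component gives (2.5). The input $v$ enters with a factor $H$, so $\mathbf J_m(T)=0$.

For (2.6), let $g=\mathcal S_av$ and $\eta=(b-a)/(T-a)$. Then $(\mathcal S_bv)(s)=g(s+\eta(1-s))$. Extending $g'$ by zero, we obtain
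$$
|(\mathcal S_bv)(s)-g(s)|\le\int_0^\eta|g'(s+h)|\,dh .
$$
Minkowski's inequality gives $\|\mathcal S_bv-g\|_2\le\eta\|g'\|_2$. Finally, $\eta\le(b-a)/(T-\bar t)$. ∎

## Appendix B. Proof of Lemma 4.2

The functions $|\lambda_a(\tau)|^2$ are real analytic for real $\tau$. Each difference of two of them therefore vanishes identically or has a constant sign just before $\bar t$. Number the branches so that $|\lambda_1|$ is largest there.

Let $P(\tau)$ be the holomorphic Riesz projection for the eigenvalues that continue those of modulus $\rho$. Put $\mathcal Y_0=\ker P(\bar t)$. For $(c,y)\in\mathbb C^\ell\times\mathcal Y_0$, define
$$
S(\tau)(c,y)=\sum_ac_a\phi_a(\tau)+(I-P(\tau))y .
$$
This map is holomorphic. It is invertible at $\bar t$, and hence nearby. Each $\phi_a(\tau)$ lies in the range of $P(\tau)$, so surjectivity of $S(\tau)$ gives $(I-P(\tau))\mathcal Y_0=\ker P(\tau)$. Consequently
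$$
S(\tau)^{-1}\mathbf A(\tau)S(\tau)=\operatorname{diag}(\lambda_1(\tau),\dots,\lambda_\ell(\tau))\oplus\mathbf A^0(\tau),
$$
where $\mathbf A^0(\bar t)$ has spectral radius less than $\rho$.

Give $\mathcal Y_0$ an equivalent norm in which $\|\mathbf A^0(\bar t)\|<\rho$, and use the maximum norm on the product. For large $k$,
$$
M_k=\lambda_1(t_k)^{-1}S(t_k)^{-1}\mathbf A(t_k)S(t_k)
$$
has norm one and fixes the first coordinate vector $e_1$. The block form also shows that $|\lambda_1(\tau)|$ is the spectral radius for $\tau\le\bar t$ near $\bar t$.

Let $w_{k+1}=\mathbf A_kw_k$, and put $\zeta_k=\pi_{k,K}^{-1}S(t_k)^{-1}w_k$. Since $S^{-1}$ is Lipschitz,
$$
\zeta_{k+1}=(M_k+E_k)\zeta_k,\qquad\|E_k\|\le C\Delta_k .
$$
As $\sum_{k\ge K}\Delta_k=\varepsilon_K$, we get $\|\zeta_k\|\le e^{C\varepsilon_K}\|\zeta_K\|$. This is the first estimate in (4.3).

If $w_K=\phi_*$, then $\|\zeta_K-e_1\|\le C\varepsilon_K$, and
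$$
\|\zeta_{k+1}-e_1\|\le\|\zeta_k-e_1\|+C\Delta_k .
$$
Hence $\|\zeta_k-e_1\|\le C\varepsilon_K$ for all $k\ge K$. Applying $S(t_k)=S(\bar t)+O(\varepsilon_K)$ gives the second estimate. ∎
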